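# Nonsmooth SOR for L¹-fitting without a safeguard: Convergence up to ω = 3/2 for Stieltjes matrices, and cycles beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonsmooth SOR method minimizes a convex quadratic plus an $L^1$ term in one coordinate at a time and over-relaxes each step. Its convergence theorem, due to Glowinski, Kärkkäinen, Valkonen and Ivannikov, assumes a safeguard which reduces the relaxation parameter near the kinks. We study when this assumption can be dropped. For positive definite matrices which are Stieltjes or consistently ordered, every fixed $\omega\in[1,3/2]$ gives global linear convergence, with arbitrary separable convex terms. For consistently ordered positive definite matrices with Jacobi spectral radius $\rho\ge 7/10$, a fixed $\omega\in[1,2)$ gives convergence for all data and starting points if and only if $\omega<6/(3-\rho+\sqrt{\rho^2+6\rho-3})$, a threshold which tends to $3/2$ as $\rho\to1$. Sufficient conditions are also given for freely varying parameters, for general positive definite matrices, and for $L^1$-fitting with Neumann boundary conditions.

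**AMS Subject Classification:** 65K10, 65F10, 68U10, 90C25
**Key words:** denoising, non-smooth objective function, over-relaxation, global convergence, periodic orbits

## 1 Introduction

This article is concerned with the iterative solution of the denoising problem

$$\min_{v\in V}\int_\Omega\Big[|v-z|+\frac{\beta_1}{2}\Big|\frac{\partial v}{\partial x_1}\Big|^2+\frac{\beta_2}{2}\Big|\frac{\partial v}{\partial x_2}\Big|^2\Big]dx, \tag{1}$$

where $\Omega$ is a rectangle, $z$ is the observed image, $\beta_1,\beta_2>0$, and $V$ is $H^1(\Omega)$ with or without a Dirichlet condition. Discretization gives a quadratic form, with a matrix $A$, plus a weighted $\ell^1$ distance to the data.

Glowinski, Kärkkäinen, Valkonen and Ivannikov [5] solve the discrete problem by minimizing exactly in each coordinate and multiplying the correction by a factor $\omega_i^n\in[1,2)$. Their Theorem 4.1 gives convergence for positive definite $A$, provided that $\omega_i^n$ follows a safeguard which forbids extrapolation across a kink. They also consider the simpler method with one fixed factor. Their Remark 4.2 proposes, on heuristic grounds, a universal value near $1.5$, and this value works in their experiments. Their theorem does not cover it.

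Without the safeguard the objective can increase, so the usual descent arguments do not apply. These arguments cover the case $\omega=1$ [3], over-relaxation *before* the projection [4], and factors at most one after the projection [10]. They also underlie the linear rates of [9] and the sharp contraction factors of [12]. For over-relaxation *after* the nonlinear step, the only general global result we know comes from a componentwise contraction argument; see [2], and [7, 16] for analogous bounds for Sinkhorn iterations. It requires $\omega<2/(1+r)$, where $r$ is the spectral radius of the entrywise absolute value of the Jacobi matrix. For problem (1), this bound tends to $1$ as the mesh is refined.

We prove that every fixed $\omega\in[1,3/2]$ is admissible when $A$ is positive definite and either Stieltjes or consistently ordered. This covers the Dirichlet problem (1) on every uniform pixel grid. For consistently ordered matrices with Jacobi spectral radius $\rho\in[7/10,1)$, the exact threshold is

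$$\omega_*(\rho)=\frac{6}{3-\rho+\sqrt{\rho^2+6\rho-3}}=\frac32+\frac38(1-\rho)+O\big((1-\rho)^2\big). \tag{2}$$

From $\omega_*$ on, there are images on which the iteration cycles. The value $1.5$ proposed in [5] is therefore the largest one that works for all grids, images and starting points. For the same classes of matrices, the factors may also vary in $[1,25/17]$ according to any rule. Our convergence theorem retains the safeguarded method as one of its cases, so it contains Theorem 4.1 of [5].

The tools come from control theory. We use multipliers of Zames–Falb type [18] and a continuation argument in the manner of Megretski and Rantzer [11]. Such multipliers were applied to optimization algorithms in [8]. The link between the phase restrictions of multipliers and periodic counterexamples is developed in [15, 19].

The closest earlier analyses concern the heavy-ball method: its cycles [6, 8], the sharp threshold for Polyak's parameters [1], and an exact convergence criterion for general parameters [13]. Indeed, for a symmetric problem in two unknowns, our iteration with fixed $\omega$ is a scalar heavy-ball method with step $\omega$ and momentum $\omega-1$. What we add is the treatment of a sequential sweep through a general matrix with a different nonsmooth term in each coordinate, an explicit multiplier attaining (2), and matching cycles for the denoising problem itself.

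The article is organized as follows. Section 2 describes the discrete problem and the algorithm. In Section 3 we prove the convergence theorem, and in Section 4 we construct periodic orbits. Section 5 treats semidefinite matrices, which arise for $V=H^1(\Omega)$. Section 6 collects the conclusions.

## 2 The discrete problem and its point-wise over-relaxation

### 2.1 Generalities

We minimize over $\mathbb R^N$ the functional

$$J(v)=\frac12Av\cdot v-b\cdot v+\varphi(v),\qquad \varphi(v)=\sum_{i=1}^N\varphi_i(v_i). \tag{3}$$

Here $A$ is symmetric and positive semidefinite, its diagonal $D$ is positive, and each $\varphi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The *$L^1$ case* is

$$\varphi_i(v_i)=\alpha_i|v_i-z_i|,\qquad \alpha_i>0. \tag{4}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|v|_D^2=Dv\cdot v$.

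### 2.2 Description of the algorithm

Let $u^0\in\mathbb R^N$ be given. For $n\ge0$ and $i=1,\dots,N$, let $y_i^n$ be the unique solution of

$$b_i-\sum_{j<i}a_{ij}u_j^{n+1}-\sum_{j>i}a_{ij}u_j^n-a_{ii}y_i^n\in\partial\varphi_i(y_i^n), \tag{5}$$

and put

$$u_i^{n+1}=u_i^n+\omega_i^n(y_i^n-u_i^n). \tag{6}$$

Thus $y_i^n$ is the exact coordinate minimizer, denoted by $u_i^{n+1/2}$ in [5]. Throughout, $1\le\omega_i^n\le\bar\omega$ for some $\bar\omega\in(1,2)$.

In the $L^1$ case, the safeguard (55)–(57) of [5] can be stated as follows.

**(S)** If $(y_i^n-z_i)(u_i^n-z_i)\le0$, then $\omega_i^n=1$. Otherwise, $\omega_i^n$ is the largest number in $[1,\bar\omega]$ for which $(u_i^{n+1}-z_i)(y_i^n-z_i)\ge0$.

### 2.3 A measure of the coupling

Write $D^{-1/2}AD^{-1/2}=I-B$ and $B=L+L^T$, with $L$ strictly lower triangular. Let $\lambda\in[0,1]$ be the smallest eigenvalue of $I-B$. We define

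$$T(\psi)=e^{\mathrm i\psi}L+e^{-\mathrm i\psi}L^T,\qquad \rho=\max_{\psi\in\mathbb R}\|T(\psi)\|. \tag{7}$$

The matrices $T(\psi)$ are Hermitian. Since $2L=T(0)-\mathrm iT(\pi/2)$, we have

$$\|T(\psi)\|\le\rho,\qquad \|L\|\le\rho,\qquad B\preceq I. \tag{8}$$

A *Stieltjes* matrix is a symmetric positive definite matrix with nonpositive off-diagonal entries. We call $A$ *consistently ordered* if there are integers $\ell_1,\dots,\ell_N$ such that $\ell_i=\ell_j+1$ whenever $i>j$ and $a_{ij}\ne0$. The following facts are classical in substance [17].

**Lemma 2.1.** *If $A$ has nonpositive off-diagonal entries, or is consistently ordered, then $\rho=\|B\|=1-\lambda$. In particular, $\rho$ is the Jacobi spectral radius, and $\rho<1$ if $A$ is positive definite.*

*Proof.* In the first case, the entries of $B$ are the moduli of those of $T(\psi)$. Hence $\|T(\psi)\|\le\|B\|$, and $\|B\|$ is the largest eigenvalue of $B$ by the Perron–Frobenius theorem. In the second case,

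$$T(\psi)=UBU^{-1},\qquad U=\operatorname{diag}(e^{\mathrm i\psi\ell_j}). \tag{9}$$

Hence $\rho=\|B\|$, and the choice $\psi=\pi$ shows that the spectrum of $B$ is symmetric about zero. □

**Remark 2.1.** Take a square pixel grid with $m_1\times m_2$ interior nodes, and cut each cell into two right triangles. Linear elements for the Dirichlet problem (1) give the five-point matrix. It is an irreducible Stieltjes matrix, consistently ordered for the lexicographic and red–black numberings, with

$$\rho=\frac{\beta_1\cos\frac{\pi}{m_1+1}+\beta_2\cos\frac{\pi}{m_2+1}}{\beta_1+\beta_2}.$$

Thus $\rho>7/10$ as soon as $m_1,m_2\ge3$.

## 3 Convergence of the relaxation algorithm

### 3.1 Generalities

For $\omega\in(1,2)$, put

$$k=\frac{2-\omega}{\omega},\qquad R(\omega)=\frac{\omega^2-3\omega+3}{\omega(\omega-1)}=\frac{1+3k^2}{2(1-k)}. \tag{10}$$

The function $R$ decreases strictly from $+\infty$ to $1/2$, with $R(3/2)=1$ and $R(5/3)=7/10$. For $1/2<\rho\le1$, the solution of $R(\omega)=\rho$ is the number $\omega_*(\rho)$ in (2).

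We consider three alternative conditions.

**(A)** *Fixed parameter:* $\omega_i^n=\bar\omega\le5/3$ for all $i,n$, with $\rho\le1$ and $\rho<R(\bar\omega)$.

**(B)** *Free parameters:* the $\omega_i^n\in[1,\bar\omega]$ are arbitrary, and

$$(\bar\omega-1)(\rho+\kappa)<1,\qquad \kappa=1+\min\{\rho^2/8,\ \rho/2\}.$$

**(C)** *Safeguarded parameters:* we are in the $L^1$ case and use rule (S).

Let $u^*$ minimize $J$, so that $g^*=b-Au^*\in\partial\varphi(u^*)$. Take $D^{1/2}(v-u^*)$ as the new variable, and replace $\varphi_i(v_i)$ by $\varphi_i(v_i)-\varphi_i(u_i^*)-g_i^*(v_i-u_i^*)$. Keeping the same symbols, we arrive at the *normalized problem*

$$A=I-B,\qquad b=0,\qquad \varphi_i\ge0=\varphi_i(0).$$

The algorithm then reads

$$\begin{gathered}y^n+g^n=Lu^{n+1}+L^Tu^n,\qquad g^n\in\partial\varphi(y^n),\\ y^n=u^n+d^n,\qquad u^{n+1}=y^n+o^n,\qquad o_i^n=(\omega_i^n-1)d_i^n.\end{gathered} \tag{11}$$

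Here $d^n$ is the correction and $o^n$ the overshoot. By convexity,

$$0\le\varphi_i(y_i^n)\le g_i^ny_i^n. \tag{12}$$

For $\tau\in[0,1]$, the *$\tau$-system* is (11) with $\tau L$ in place of $L$. The inequalities (8) remain valid for it, with the same $\rho$. They are the only properties of $L$ used in Section 3.2, so we write the proofs there for $\tau=1$. In that section, $C$ denotes constants depending only on $\rho$ and $\bar\omega$.

### 3.2 An estimate for the corrections

**Lemma 3.1.** *Every trajectory of a $\tau$-system satisfies $|u^{n+1}|+|y^n|+|g^n|\le C|u^n|$.*

*Proof.* Let $W=\operatorname{diag}(\omega_i^n)$ and $w=Wy^n$, so that $u^{n+1}=w-(W-I)u^n$. By (8), $Lw\cdot w=\frac12Bw\cdot w\le\frac12|w|^2$. Therefore (11) and (12) give

$$\frac{|w|^2}{\bar\omega}\le w\cdot(y^n+g^n)\le\frac12|w|^2+2\rho|w||u^n|.$$

Since $\bar\omega<2$, we get $|w|\le C|u^n|$. The three bounds follow from (11). □

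The next lemma is the algebraic reason for the threshold.

**Lemma 3.2.** *Let $1/5\le k\le2/5$, and put*

$$R=\frac{1+3k^2}{2(1-k)},\qquad \Delta=7k^3+5k^2+5k-1,\qquad \eta=\frac{(1-k)(1-5k^2)}{\Delta}>0,$$

$$P(c,t)=(1+4\eta c^2)\big(k^2+(1-k^2)c^2-tc\big)+ktc\,(1+2\eta-4\eta c^2).$$

*Then $P(c,t)\ge k^2(1-|t|/R)$ for $|c|\le1$ and $|t|\le R$.*

*Proof.* Put $m=1-4k-k^2$. Comparison of the coefficients gives

$$P(c,R)=(2c-1)^2\Big(\eta(1-k^2)c^2+\frac{\eta(1+k)m}{2(1-k)}\,c+k^2\Big). \tag{13}$$

The last factor has negative discriminant if and only if

$$(1-5k^2)(1+k)\,m^2<16k^2(1-k)^2\Delta.$$

On our interval, $0<(1-5k^2)(1+k)<1$ and $16k^2(1-k)^2\ge256/625>2/5$. It is thus enough to verify that $m^2\le\frac25\Delta$. Since $m$ decreases and $\Delta$ increases with $k$, this follows from the endpoint values:

| range of $k$ | upper bound for $m^2$ | lower bound for $\Delta$ |
|---|---|---|
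| $[1/5,\,1/4]$ | $16/625$ | $32/125$ |
| $[1/4,\,1/3]$ | $16/81$ | $43/64$ |
| $[1/3,\,2/5]$ | $361/625$ | $40/27$ |

Hence $P(c,R)\ge0$ and $P(c,-R)=P(-c,R)\ge0$. Moreover $P(c,0)\ge k^2$, and $P$ is affine in $t$. The claim follows by interpolation. □

**Remark 3.1.** For $\omega=3/2$ we have $k=1/3$, $R=1$ and $\eta=1/5$. Identity (13) becomes $45P(c,1)=(2c-1)^2(8c^2-4c+5)$. The double root $c=\cos(\pi/3)$ corresponds to the orbits of period three in Section 4.

We can now prove the estimate which replaces the decrease of $J$.

**Lemma 3.3.** *Under (A) or (B), every trajectory of a $\tau$-system with $\sum_n|u^n|^2<\infty$ satisfies*

$$\sum_{n\ge0}|d^n|^2\le C_1|u^0|^2, \tag{14}$$

*where $C_1$ depends only on $\rho$ and $\bar\omega$. Under (C), estimate (14) holds for every trajectory of (11).*

*Proof.* The proof has five parts. The first four concern (A) and (B). We write $q=\bar\omega-1$.

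1) *Two consequences of convexity.* Extend the trajectory to $n\in\mathbb Z$ by setting $u^n=0$ for $n<0$, $d^n=o^n=0$ for $n<-1$, and

$$d^{-1}=u^0/\bar\omega,\qquad o^{-1}=qd^{-1}.$$

Define $y^n$ and $g^n$ for $n<0$ by the equalities in (11). All these sequences are square summable. All relations in (11) now hold on $\mathbb Z$, except possibly $g^{-1}\in\partial\varphi(y^{-1})$. We claim that

$$S_j:=\sum_{n\in\mathbb Z}g^n\cdot(y^n-y^{n-j})\ge-C|u^0|^2\qquad\text{for } j=1,\,-2. \tag{15}$$

Replace $y^{-1}$ and $g^{-1}$ temporarily by zero. Then $g^n\in\partial\varphi(y^n)$ for every $n$, and the $n$-th term of $S_j$ is at least $\varphi(y^n)-\varphi(y^{n-j})$. By (12), the numbers $\varphi(y^n)$ are summable, so the modified sum is nonnegative. The modification changes $S_j$ only by scalar products of the vectors $g^{-1},g^0,y^{-1},y^1$. By Lemma 3.1 and the definition of the extension, these vectors are bounded by $C|u^0|$. This proves (15).

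2) *Fourier transformation in $n$.* For $0<\psi<\pi$, put $\xi=e^{\mathrm i\psi}=c+\mathrm is$ and $\hat x(\psi)=\sum_nx^n\xi^{-2n}$. For real square summable sequences, Parseval's identity reads

$$\sum_nx^n\cdot w^n=\frac1\pi\int_0^\pi\operatorname{Re}(\hat w^*\hat x)\,d\psi.$$

By (11), $-\hat g=\hat y-\xi T(\psi)\hat u$.

For fixed $\psi$, expand all transforms in an orthonormal eigenbasis of $T(\psi)$. Denote by $u,y,d,o\in\mathbb C$ their coefficients along one eigenvector, with eigenvalue $t\in[-\rho,\rho]$. The contribution of this eigenvector to the integrand of $-S_j$ is

$$\operatorname{Re}\Big[\overline{(1-\xi^{-2j})y}\ (y-t\xi u)\Big]. \tag{16}$$

3) *Condition (B).* From (11),

$$(1-\xi^{-2})y=d+\xi^{-2}o,\qquad 2\mathrm is\,\xi u=d+o.$$

Since $2\operatorname{Re}(1-\xi^2)=|1-\xi^{-2}|^2$, twice the expression (16) for $j=1$ equals

$$|d+\xi^{-2}o|^2-\frac ts\operatorname{Im}\big[(\bar d+\xi^2\bar o)(d+o)\big]=|d|^2+(1-2tc)|o|^2+2\operatorname{Re}\big[(\xi^{-2}-t\xi^{-1})\bar d\,o\big].$$

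The bounds $1\le\omega_i^n\le\bar\omega$ imply that

$$Z:=\sum_{n\in\mathbb Z}o^n\cdot(qd^n-o^n)\ge0.$$

Put $\mu=2(1-q\kappa)/q^2>0$. The contribution of our eigenvector to the integrand of $-2S_1-\mu Z$ is the Hermitian form

$$|d|^2+(1-2tc+\mu)|o|^2+2\operatorname{Re}\big[(\xi^{-2}-t\xi^{-1}-\mu q/2)\,\bar d\,o\big]. \tag{17}$$

Its determinant is

$$\mu-t^2-\mu q(1+tc-2c^2)-\mu^2q^2/4.$$

Maximizing over $c$ gives $1+tc-2c^2\le1+\rho^2/8$. Also, $T(\psi)=cB+sT(\pi/2)$ and (8) give $tc\le c^2+\rho|sc|\le c^2+\rho/2$. Together these show that $1+tc-2c^2\le\kappa$. The determinant is therefore at least

$$\frac{(1-q\kappa)^2}{q^2}-\rho^2,$$

which is positive by (B).

The first diagonal entry of (17) is $1$, and its trace is at most $2+2\rho+\mu$. Hence (17) is at least $\delta(|d|^2+|o|^2)$, with $\delta>0$ depending only on $\rho$ and $\bar\omega$. Summing over the eigenvectors and integrating, we obtain from (15)

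$$\delta\sum_n|d^n|^2\le-2S_1-\mu Z\le C|u^0|^2.$$

4) *Condition (A).* Since $\rho\le1$, condition (B) holds when $\bar\omega<25/17$, and in particular when $\bar\omega<10/7$. We may thus suppose that $10/7\le\bar\omega\le5/3$. Then $k=(2-\bar\omega)/\bar\omega$ lies in $[1/5,2/5]$, and we take $\eta$ from Lemma 3.2.

The relation $\bar\omega y^n=u^{n+1}+qu^n$ gives $y=\xi(c+\mathrm iks)u$. Furthermore,

$$M:=(1-\xi^{-2})+\eta(1-\xi^4)=2s^2(1+4\eta c^2)+2\mathrm isc\,(1+2\eta-4\eta c^2).$$

By (16), the contribution of our eigenvector to the integrand of $-S_1-\eta S_{-2}$ is

$$\operatorname{Re}\big[\overline M\,(c^2+k^2s^2-tc+\mathrm itks)\big]|u|^2=2s^2P(c,t)|u|^2=\frac{\bar\omega^2}{2}P(c,t)|d|^2.$$

Lemma 3.2 and (15) now give

$$\frac{\bar\omega^2k^2}{2}\Big(1-\frac{\rho}{R(\bar\omega)}\Big)\sum_n|d^n|^2\le C|u^0|^2,$$

which is (14).

5) *Condition (C).* Here we use the descent argument of [5]. Under (S), either $u_i^{n+1}=y_i^n$, or $y_i^n$ is interior to a half-line on which $\varphi_i$ is affine and $u_i^{n+1}$ lies in that closed half-line. In both cases $g_i^n\in\partial\varphi_i(u_i^{n+1})$.

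Before the update, the $i$-th partial derivative of the quadratic part equals $-d_i^n-g_i^n$. The update therefore lowers $J$ by at least $\frac12\omega_i^n(2-\omega_i^n)|d_i^n|^2$. Since $J\ge0$ in the normalized problem,

$$\frac{2-\bar\omega}{2}\sum_{n\ge1}|d^n|^2\le J(u^1)\le\frac{1+\rho}{2}|u^1|^2+g^0\cdot u^1.$$

Lemma 3.1 bounds the right-hand side, as well as $|d^0|^2$, by $C|u^0|^2$. □

### 3.3 The convergence theorem

**Theorem 3.1.** *Suppose that $A$ is positive definite and that one of (A), (B), (C) holds. Let $u^*$ be the minimizer of (3). There is a constant $K\ge2$, depending only on $\rho$, $\lambda$ and $\bar\omega$, such that for every $u^0\in\mathbb R^N$ the algorithm (5), (6) satisfies*

$$|u^n-u^*|_D^2\le K\Big(1-\frac1K\Big)^n|u^0-u^*|_D^2,\qquad n\ge0. \tag{18}$$

*In particular, if $A$ is also Stieltjes or consistently ordered, then (18) holds for every fixed $\omega\in[1,3/2]$, and for every choice of $\omega_i^n\in[1,25/17]$.*

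*Proof.* We work with the normalized problem. We first deduce (18) from (14), and then remove the summability assumption of Lemma 3.3.

1) By (11),

$$(I-B)y^n+g^n=Lo^n-L^Td^n. \tag{19}$$

The right-hand side has norm at most $2\rho|d^n|$. Taking the scalar product with $y^n$ and using (12), we get $\lambda|y^n|\le2\rho|d^n|$, and hence

$$|u^n|\le(1+2\rho/\lambda)|d^n|.$$

The same bound holds for every $\tau$-system, because $I-\tau B\succeq\lambda I$.

Let $K=\max\{2,\,C_1(1+2\rho/\lambda)^2\}$. Consider a trajectory to which Lemma 3.3 applies, and restart it at time $m$. We obtain

$$E_m:=\sum_{n\ge m}|u^n|^2\le K|u^m|^2=K(E_m-E_{m+1}).$$

Thus $E_{m+1}\le(1-1/K)E_m$, which gives (18). This settles case (C). In cases (A) and (B), it proves (18) for all square summable trajectories of all $\tau$-systems, with the same $K$.

2) Call an array $(\omega_i^n)$ admissible if it satisfies whichever of (A), (B) is assumed. A rule which computes the parameters from the iterates produces one such array along each run, so it suffices to consider prescribed arrays.

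Let $\mathcal T$ be the set of $\tau\in[0,1]$ such that every trajectory of the $\tau$-system, with every admissible array, is square summable. For $\tau=0$ we have $y^n=0$ and $|u^{n+1}|\le(\bar\omega-1)|u^n|$. Hence $0\in\mathcal T$.

Choose $m$ with $K(1-1/K)^m\le1/16$. For a given admissible array, let $F_\tau$ be the map $u^0\mapsto u^m$. It consists of $mN$ steps of the form

$$u_i\leftarrow(1-\omega_i^n)u_i+\omega_i^n\,p_i\big(\tau(Bu)_i\big),\qquad p_i=(I+\partial\varphi_i)^{-1}.$$

Each $p_i$ is $1$-Lipschitz and vanishes at zero. Induction over these steps gives

$$|F_\tau(u)-F_{\tau'}(u)|\le C_2|\tau-\tau'|\,|u|,$$

with $C_2>0$ independent of $u$, $\tau$, $\tau'$ and the array.

If $\tau'\in\mathcal T$, then $|F_{\tau'}(u)|\le|u|/4$ by part 1. Consequently $|F_\tau(u)|\le|u|/2$ whenever $|\tau-\tau'|\le1/(4C_2)$. Time shifts of admissible arrays are admissible, so every block of $m$ sweeps then halves the norm. By Lemma 3.1, $\tau\in\mathcal T$. Finitely many such steps lead from $0$ to $1$, and (18) follows.

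For the last assertion, Lemma 2.1 gives $\rho<1$. Hence (A) holds for each fixed $\omega\in(1,3/2]$. Condition (B) holds with $\bar\omega=25/17$, since $\rho+\kappa<17/8$, and this includes $\omega=1$. □

**Remark 3.2.** The new content of Theorem 3.1 lies in cases (A) and (B). In case (C) the method decreases $J$, and the linear rate is of a familiar kind [9].

## 4 Periodic orbits and sharpness of the conditions

### 4.1 Construction of orbits of period three

In this section $\omega_i^n=\omega\in(1,2)$ is fixed and $k$ is given by (10). We put $q=\omega-1$, $\xi=e^{\mathrm i\pi/3}$ and $\zeta=\xi^2$. As in [6, 15], we look for an orbit consisting of a single harmonic.

**Lemma 4.1.** *Let $A$ be positive definite. Suppose that $T(\pi/3)x=tx$, where $t\ge R(\omega)$, $x\neq0$, and $x_j=r_j\zeta^{-m_j}$ with real $r_j$ and integers $m_j$. Then, for every $b$ and all weights $\alpha_j>0$, there are $z$ and $u^0$ for which the algorithm in the $L^1$ case has a nonconstant orbit of period three.*

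*Proof.* Diagonal scaling preserves the form (4), so we may suppose that $D=I$. Put $\gamma=(1+\mathrm i\sqrt3k)/2$ and

$$G=\frac t\gamma-1=\frac{2t-1-3k^2-2\sqrt3\,tk\,\mathrm i}{1+3k^2}\ne0.$$

The inequality $t\ge R(\omega)$ means $2t-1-3k^2\ge2tk$, that is, $|\arg G|\le\pi/3$. Therefore

$$\operatorname{Re}G\ge\operatorname{Re}(G\zeta^{\pm1}), \tag{20}$$

with strict inequality if $t>R(\omega)$.

Let $\sigma_j=\operatorname{sign}r_j$, with $\sigma_j=1$ if $r_j=0$. For $\varepsilon>0$, define

$$\bar g_j=\sigma_j\alpha_j-\varepsilon r_j\operatorname{Re}G,\qquad \bar u=A^{-1}(b-\bar g),\qquad z_j=\bar u_j-\frac{\varepsilon r_j}{2},$$

$$y^n=\bar u+\varepsilon\operatorname{Re}(\zeta^nx),\qquad u^n=\bar u+\varepsilon\operatorname{Re}\frac{\zeta^nx}{\xi\gamma}.$$

Since $\zeta+q=\omega\xi\gamma$, relation (6) holds. Since $\zeta L+L^T=\xi T(\pi/3)$, we also have

$$g^n:=b+Lu^{n+1}+L^Tu^n-y^n=\bar g+\varepsilon\operatorname{Re}(G\zeta^nx).$$

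It remains to verify (5), namely $g_j^n\in\partial\varphi_j(y_j^n)$.

(i) If $n\equiv m_j\pmod 3$, then $y_j^n-z_j=\frac32\varepsilon r_j$ and $g_j^n=\sigma_j\alpha_j$, as required.

(ii) Otherwise $y_j^n=z_j$ and

$$\sigma_jg_j^n=\alpha_j-\varepsilon|r_j|\big(\operatorname{Re}G-\operatorname{Re}(G\zeta^{n-m_j})\big).$$

By (20), this number lies in $(-\alpha_j,\alpha_j]$ when $\varepsilon$ is small.

Thus $(u^n)$ is a trajectory of period three. It is nonconstant because $x\ne0$. □

### 4.2 Consistently ordered matrices

**Theorem 4.1.** *Let $A$ be positive definite and consistently ordered, with $\rho\ge7/10$. In the $L^1$ case, fix $b$, the weights $\alpha_j>0$, and a parameter $\omega\in[1,2)$.*

*(a) The algorithm with $\omega_i^n=\omega$ converges for all $z$ and $u^0$ if and only if $\omega<\omega_*(\rho)$.*

*(b) If $A$ is moreover an irreducible Stieltjes matrix and $\omega>\omega_*(\rho)$, then convergence fails on a nonempty open set of pairs $(z,u^0)$.*

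*Proof.* 1) We have $7/10\le\rho<1$, so $\omega_*(\rho)\le5/3$. Convergence for $\omega<\omega_*(\rho)$ follows from Theorem 3.1.

Now let $\omega\ge\omega_*(\rho)$, so that $\rho\ge R(\omega)$. By Lemma 2.1, there is a real $p\ne0$ with $Bp=\rho p$. By (9), the vector with entries

$$x_j=\xi^{\ell_j}p_j=(-1)^{\ell_j}p_j\,\zeta^{-\ell_j}$$

satisfies $T(\pi/3)x=\rho x$. Lemma 4.1 applies with $m_j=\ell_j$, and (a) is proved.

2) Under the assumptions of (b), we can take all $p_j>0$, and (20) is strict. Call the step of coordinate $j$ in sweep $n$ *free* if $n\equiv\ell_j\pmod3$, and *pinned* otherwise. Along the orbit, $y_j^n\ne z_j$ at free steps and $|g_j^n|<\alpha_j$ at pinned steps. This pattern persists under small perturbations. Hence the map consisting of three sweeps is affine in $(z,u^0)$ near the constructed pair.

Let $H$ be its linear part with respect to $u^0$. It acts on a perturbation $e$ through the steps

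$$e_j\leftarrow-qe_j\quad\text{(pinned)},\qquad e_j\leftarrow-qe_j+\omega(Be)_j\quad\text{(free)}.$$

After the first three sweeps, let $X_j$ denote the value of $e_j$ just after its latest free step. Just before its next free step, $e_j=q^2X_j$.

Consider a free step of $j$ in sweep $n$, and a neighbor $i$ of $j$.

- If $i<j$, then $i$ was last updated in sweep $n\equiv\ell_i+1$.
- If $i>j$, then $i$ was last updated in sweep $n-1\equiv\ell_i-2\equiv\ell_i+1$.

In both cases $e_i=-qX_i$. The free step is therefore

$$X_j\leftarrow X_j-(1+q^3)\big((I+\theta B)X\big)_j,\qquad \theta=\frac{q}{1-q+q^2}\in(0,1).$$

This is linear SOR, in a fixed cyclic order, with parameter $1+q^3\in(1,2)$, for the positive definite matrix $I+\theta B$. Linear SOR converges for every positive definite matrix and every parameter in $(0,2)$, by the Ostrowski–Reich theorem [17]. Hence $H^n\to0$.

The fixed point of the affine map thus depends continuously on $z$. Nearby trajectories stay in the region where the affine formula is valid, and they approach the corresponding orbit of period three. By continuity, this orbit is nonconstant. □

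### 4.3 General positive definite matrices

The next result shows that no fixed $\omega>1$ works for all positive definite matrices.

**Theorem 4.2.** *For every $N\ge4$ with $N\equiv1\pmod3$, there is a positive definite matrix of order $N$, with $N/12\le\rho\le N/2$, for which the conclusion of Lemma 4.1 holds whenever $1+12/N\le\omega<2$.*

*Proof.* Let $\vartheta=2\pi/3+4\pi/(3N)$ and $f(m)=\frac12\cos(m\vartheta)$. Put $a_{jj}=1$, and $a_{jl}=f(j-l)$ for $j\ne l$. The matrix $(\cos((j-l)\vartheta))_{j,l}$ is a Gram matrix, so $A\succeq I/2$. Absolute row sums give $\rho\le N/2$.

We have $e^{\mathrm iN\vartheta}=1$, so that $f(N-m)=f(m)$, and we have $\zeta^N=\zeta$. Take $x_j=\zeta^j$. In row $j$ of $T(\pi/3)x$, substitute $m=j-l$ for $l<j$ and $m=N+j-l$ for $l>j$. This gives

$$T(\pi/3)x=tx,\qquad t=-\xi\sum_{m=1}^{N-1}f(m)\zeta^{-m}.$$

Write $\chi=\cos\vartheta$. Summing two geometric series, we find

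$$\sum_{m=1}^{N-1}\cos(m\vartheta)\zeta^{-m}=\frac{(1-\zeta^{-1})(\zeta-\chi)}{-1-2\chi}-1=\frac{\zeta(1-\chi)}{-1-2\chi}.$$

Since $2\pi/3<\vartheta\le\pi$, we have $1-\chi\ge3/2$ and $0<-1-2\chi\le8\pi/(3N)$. Using $\xi\zeta=-1$, we obtain

$$\rho\ge t=\frac{1-\chi}{2(-1-2\chi)}\ge\frac{9N}{32\pi}>\frac N{12}.$$

Finally, $R(\omega)\le1/(\omega-1)\le N/12$, so Lemma 4.1 applies. □

**Remark 4.1.** Condition (B) holds whenever $\bar\omega-1<2/(2+3\rho)$. The matrices of Theorem 4.2 have arbitrarily large $\rho$ and admit cycles for $1+6/\rho\le\omega<2$. The order $1/\rho$ in (B) is therefore optimal.

## 5 Solving problem (1) in $H^1(\Omega)$

For $V=H^1(\Omega)$, the stiffness matrix on the pixel grid is singular and the solution need not be unique. The iterative solution of this problem was deferred in [5, Section 5.3]. The matrix still has nonpositive off-diagonal entries, so $\rho=1$ by Lemma 2.1. A minimizer exists, because $b=0$ and the $L^1$ term is coercive.

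We use the following result of Robinson [14]. If the graph of a set-valued map $F:\mathbb R^N\rightrightarrows\mathbb R^N$ is a finite union of convex polyhedra, then there are $C,\varepsilon>0$ such that

$$F(r)\subset F(0)+\{v:|v|\le C|r|\}\qquad\text{for }|r|\le\varepsilon. \tag{21}$$

**Theorem 5.1.** *In the $L^1$ case, let $A$ be positive semidefinite with positive diagonal, and suppose that $J$ has a minimizer. If one of (A), (B), (C) holds, then for every $u^0$ the iterates converge R-linearly to a minimizer.*

*For the Neumann problem on the pixel grid, this covers every fixed $\omega\in[1,3/2)$, arbitrary parameters in $[1,\bar\omega]$ with $\bar\omega<25/17$, and rule (S) with any $\bar\omega<2$.*

*Proof.* 1) Normalize the problem at any minimizer. We claim that (14) holds. Under (C), this is part of Lemma 3.3.

Under (A) or (B), freeze the parameters of the given trajectory and run the $\tau$-system from the same $u^0$, with $\tau<1$. The matrix $I-\tau B$ is positive definite and satisfies the same condition. By Theorem 3.1, the new trajectory is square summable. It therefore satisfies (14), with $C_1$ independent of $\tau$. Every finite part of the trajectory depends continuously on $\tau$, so letting $\tau\to1$ proves the claim.

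2) Let $\mathcal S$ be the set of minimizers. The corrections $d^n$ do not depend on the minimizer used in the normalization. We may thus restart at time $m$ and normalize at the point of $\mathcal S$ nearest to $u^m$. In the scaled variables, this gives

$$\sum_{n\ge m}|d^n|^2\le C_1\operatorname{dist}(u^m,\mathcal S)^2. \tag{22}$$

In particular, $d^n\to0$.

By (19), $\partial J(y^n)$ contains a vector of norm at most $2\rho|d^n|$. The graph of $F=(\partial J)^{-1}$ is a finite union of polyhedra, and $F(0)=\mathcal S$. Thus (21) gives $\operatorname{dist}(u^m,\mathcal S)\le C'|d^m|$ for all large $m$, with some constant $C'$.

Inserting this in (22), we see as in the proof of Theorem 3.1 that the tails $\sum_{n\ge m}|d^n|^2$ decay geometrically. Since $|u^{n+1}-u^n|\le2|d^n|$, the iterates converge R-linearly. Their limit lies in the closed set $\mathcal S$. □

**Remark 5.1.** The endpoint $\omega=3/2$ cannot be included for singular matrices with $\rho=1$. For

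$$J(v)=\tfrac12(v_1-v_2)^2+2|v_1|+2|v_2-3|,$$

the algorithm with $\omega=3/2$ produces

$$(1,5)\to(4,2)\to(-2,-1)\to(1,5).$$

## 6 Conclusions

Consider the Dirichlet problem (1) on a pixel grid with at least $3\times3$ interior nodes, in lexicographic or red–black order. With a fixed parameter, the safeguard of [5] can be omitted for all images and starting points exactly when $\omega<\omega_*(\rho)$. The value $1.5$ is always admissible. Any larger fixed value in $(3/2,2)$ fails, on all sufficiently fine grids, for an open set of images and starting points. The same is true of the optimal parameter of linear SOR, which tends to $2$.

Two questions remain open. We have not determined the exact threshold for consistently ordered matrices with $\rho<7/10$, where Theorem 3.1 admits every fixed $\omega\in[1,5/3]$. For freely varying parameters, we have shown only that the best bound valid for all Stieltjes matrices lies between $25/17$ and $3/2$. We have also made no attempt to optimize the constant $K$ in (18).

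## References

[1] A. Badithela and P. Seiler, *Analysis of the heavy-ball algorithm using integral quadratic constraints*, in Proceedings of the American Control Conference, 2019.

[2] G. M. Baudet, *Asynchronous iterative methods for multiprocessors*, J. ACM, 25 (1978), pp. 226–244.

[3] J. Cea and R. Glowinski, *Sur des méthodes de minimisation par relaxation*, Revue Française d'Automatique, Informatique, Recherche Opérationnelle, Série Rouge, (1973), pp. 5–32.

[4] C. W. Cryer, *The solution of a quadratic programming problem using systematic overrelaxation*, SIAM J. Control, 9 (1971), pp. 385–392.

[5] R. Glowinski, T. Kärkkäinen, T. Valkonen, and A. Ivannikov, *Nonsmooth SOR for $L^1$-fitting: Convergence study and discussion of related issues*, J. Sci. Comput., 37 (2008), pp. 103–138.

[6] B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

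[7] T. Lehmann, M.-K. von Renesse, A. Sambale, and A. Uschmajew, *A note on overrelaxation in the Sinkhorn algorithm*, arXiv:2012.12562.

[8] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.

[9] Z.-Q. Luo and P. Tseng, *Error bounds and convergence analysis of feasible descent methods: a general approach*, Ann. Oper. Res., 46 (1993), pp. 157–178.

[10] O. L. Mangasarian, *Solution of symmetric linear complementarity problems by iterative methods*, J. Optim. Theory Appl., 22 (1977), pp. 465–485.

[11] A. Megretski and A. Rantzer, *System analysis via integral quadratic constraints*, IEEE Trans. Automat. Control, 42 (1997), pp. 819–830.

[12] J. Park, *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, arXiv:2612.49630.

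[13] D. Pasechnyuk-Vilensky and M. Takáč, *Two answers on heavy-ball dynamics*, arXiv:2610.09912.

[14] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Study, 14 (1981), pp. 206–214.

[15] P. Seiler and J. Carrasco, *Construction of periodic counterexamples to the discrete-time Kalman conjecture*, arXiv:2009.02468.

[16] T. Soma and A. Uschmajew, *Accelerating operator Sinkhorn iteration with overrelaxation*, arXiv:2410.14104.

[17] R. S. Varga, *Matrix Iterative Analysis*, 2nd ed., Springer, Berlin, 2000.

[18] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968), pp. 89–108.

[19] J. Zhang, J. Carrasco, and W. P. Heath, *Duality bounds for discrete-time Zames–Falb multipliers*, arXiv:2008.11975.
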